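# A short convergence proof for the modified self-adaptive conjugate gradient method for convex constrained monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abubakar, Kumam and Awwal proved that their modified self-adaptive conjugate gradient method drives the lower limit of the residual to zero when the mapping is monotone and Lipschitz continuous and a feasible solution exists. We give a short, self-contained proof in which Lipschitz continuity is replaced by continuity. The self-adaptive parameter cancels from the numerator of the search direction. If the residuals stayed away from zero, the directions would therefore be bounded, one fixed trial step would pass every line search, and each iteration would reduce the squared distance to a solution by a fixed amount. Under the same weaker assumptions, the whole sequence of iterates converges to a solution.

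**MSC:** 65K05, 65H10, 90C56.

**Keywords:** Monotone equations, conjugate gradient method, projection method, convex constraints, global convergence.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex. We consider the problem

$$F(x)=0,\qquad x\in\Omega. \tag{1.1}$$

Solodov and Svaiter [8] solved monotone equations by using a line search to find a hyperplane that separates the current point from the solutions, and then projecting onto it. Wang et al. [9] adapted this technique to convex constraints. For large problems it is often combined with conjugate gradient (CG) directions, such as the three-term directions of Zhang et al. [11, 12]. Wang et al. [10] introduced a self-adaptive method of this kind. Abubakar et al. [1] modified it to obtain the MSCG method studied here. Their main result [1, Theorem 3.5] states that $\liminf_{k\to\infty}\|F(x_k)\|=0$ if $F$ is monotone and Lipschitz continuous and (1.1) has a solution.

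General analyses of such methods were later given by Gonçalves and Menezes [4], Ou and Li [7], and Jin et al. [6]. The shortest arguments we know are those in [6, Lemma 4.2 and Theorem 4.1] and in Hamiss et al. [5, Lemma 9 and Theorem 1], the latter for a different direction. Both show that the step lengths would tend to zero if convergence failed, extract convergent subsequences, and pass to the limit in the last rejected trial step. Neither states a Lipschitz hypothesis. However, the framework in [6] assumes $\|d_k\|\le C\|F(x_k)\|$ for the search directions $d_k$. For MSCG this bound is obtained in [1] from the Lipschitz condition, through successive estimates of the auxiliary quantities.

We shorten both halves of this route. One identity replaces the estimates leading to the direction bound, and one inequality for a fixed trial step replaces the limiting argument. The resulting proof needs only continuity, monotonicity and the existence of a solution.

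Several ingredients are classical. The distance inequality in Lemma 3.1 is the relaxed form of that in [8]. Bounding CG directions under the hypothesis that the residuals stay away from zero is a familiar device, used for example in [11]. The fact that backtracking cannot go below a trial step that always passes goes back to Armijo [2]. Our contribution is the shorter argument obtained by combining these with identity (2.8) below. Everything is proved here except the nonexpansiveness of the projection.

Section 2 recalls the algorithm and rewrites its direction. Section 3 proves the theorem, Section 4 gives some consequences, and Section 5 concludes.

## 2. Preliminaries and algorithm

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $F_k=F(x_k)$.

**Definition 2.1.** The projection $P_\Omega(x)$ of $x\in\mathbb R^n$ is the unique point of $\Omega$ nearest to $x$.

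**Lemma 2.2** ([3, Chapter 4]). *For all $x,y\in\mathbb R^n$, we have $\|P_\Omega(x)-P_\Omega(y)\|\le\|x-y\|$.*

The mapping $F$ is always continuous. The assumptions of [1] are as follows.

- $(A_1)$ The set $\Omega'$ of solutions of (1.1) is nonempty.
- $(A_2)$ $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$.
- $(A_3)$ There is $L>0$ with $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

We use $(A_3)$ only for the iteration bound in Proposition 4.2.

**Algorithm 2.3 (MSCG [1]).**

**Step 0.** Choose $x_0\in\Omega$, $\beta,r,\sigma>0$, $\mu\in(0,2)$, $\rho\in(0,1)$ and $\mathrm{Tol}\ge0$. Put $k=0$.

**Step 1.** Stop if $\|F_k\|\le\mathrm{Tol}$.

**Step 2.** Put $d_0=-F_0$ if $k=0$. For $k\ge1$, put

$$d_k=-F_k+\frac{\langle F_k,w_{k-1}\rangle d_{k-1}-\langle F_k,d_{k-1}\rangle w_{k-1}}{\langle d_{k-1},w_{k-1}\rangle}, \tag{2.1}$$

where

$$y_{k-1}=F_k-F_{k-1}+r(x_k-x_{k-1}), \tag{2.2}$$

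$$w_{k-1}=y_{k-1}+t_{k-1}d_{k-1},\qquad t_{k-1}=1+\max\left\{0,-\frac{\langle d_{k-1},y_{k-1}\rangle}{\|d_{k-1}\|^2}\right\}. \tag{2.3}$$

**Step 3.** Let $\alpha_k$ be the largest $a\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ such that

$$-\langle F(x_k+ad_k),d_k\rangle\ge\sigma a\|d_k\|^2. \tag{2.4}$$

**Step 4.** With $z_k=x_k+\alpha_kd_k$, put

$$x_{k+1}=P_\Omega\big(x_k-\mu\zeta_kF(z_k)\big),\qquad \zeta_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}. \tag{2.5}$$

**Step 5.** Increase $k$ by one and return to Step 1.

We allow $\mathrm{Tol}=0$, which gives the untruncated sequence to which [1, Theorem 3.5] refers.

**Remark 2.4.** Whenever Step 2 is reached, $d_k$ is well defined and

$$\langle F_k,d_k\rangle=-\|F_k\|^2,\qquad \|d_k\|\ge\|F_k\|>0, \tag{2.6}$$

$$\|d_k\|\le\|F_k\|\left(1+\frac{2\|y_{k-1}\|}{\|d_{k-1}\|}\right)\quad\text{if }k\ge1. \tag{2.7}$$

This is clear for $k=0$. For $k\ge1$, omit the index $k-1$. By induction $d\ne0$, and (2.3) gives $\langle d,w\rangle=\|d\|^2+\max\{0,\langle d,y\rangle\}$. When $w=y+td$ is substituted in the numerator of (2.1), the two terms containing $t$ cancel. Hence

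$$d_k=-F_k+\frac{\langle F_k,y\rangle d-\langle F_k,d\rangle y}{\|d\|^2+\max\{0,\langle d,y\rangle\}}. \tag{2.8}$$

The fraction is orthogonal to $F_k$, which gives (2.6). Its norm is at most $2\|F_k\|\|y\|/\|d\|$, which gives (2.7).

## 3. Convergence analysis

We need one lemma, which describes a single iteration.

**Lemma 3.1.** *Let $F$ be continuous, let $(A_1)$ and $(A_2)$ hold, and let $p\in\Omega'$. If Algorithm 2.3 does not stop at $x_k$, then Steps 3 and 4 are well defined and*

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\mu(2-\mu)\delta_k^2,\qquad\text{where }\ \delta_k:=\zeta_k\|F(z_k)\|\ge\frac{\sigma\alpha_k^2\|d_k\|^2}{\|F(z_k)\|}. \tag{3.1}$$

*Proof.* As $a\downarrow0$, the left side of (2.4) tends to $\|F_k\|^2>0$ and the right side tends to $0$. So $\alpha_k$ exists, and

$$\langle F(z_k),x_k-z_k\rangle\ge\sigma\alpha_k^2\|d_k\|^2>0.$$

Thus $F(z_k)\neq0$, $\zeta_k>0$, and the lower bound for $\delta_k$ holds.

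Monotonicity gives $\langle F(z_k),z_k-p\rangle\ge0$, so

$$\zeta_k\langle F(z_k),x_k-p\rangle\ge\zeta_k\langle F(z_k),x_k-z_k\rangle=\delta_k^2.$$

By Lemma 2.2 and $P_\Omega(p)=p$,

$$\|x_{k+1}-p\|^2\le\|x_k-p-\mu\zeta_kF(z_k)\|^2\le\|x_k-p\|^2-2\mu\delta_k^2+\mu^2\delta_k^2.\qquad\blacksquare$$

**Theorem 3.2.** *Let $F$ be continuous and let $(A_1)$ and $(A_2)$ hold. If $\mathrm{Tol}>0$, Algorithm 2.3 stops after finitely many iterations. If $\mathrm{Tol}=0$, it either stops at a solution of (1.1) or generates an infinite sequence with*

$$\liminf_{k\to\infty}\|F(x_k)\|=0.$$

*Proof.* If either assertion fails, there is an infinite run and an $\varepsilon>0$ with $\|F_k\|\ge\varepsilon$ for all $k$.

By (3.1), $\{x_k\}$ is bounded, and hence so are $\{F_k\}$ and $\{y_k\}$. Since $\|d_{k-1}\|\ge\varepsilon$ by (2.6), inequality (2.7) shows that $\|d_k\|\le D$ for some $D$ and all $k$.

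All points $x_k+ad_k$ with $0\le a\le\beta$ therefore lie in one closed ball. On this ball $F$ is uniformly continuous and $\|F\|\le M$ for some $M$. So we can fix a trial step $a=\beta\rho^m$, independent of $k$, so small that

$$D\,\|F(x_k+ad_k)-F_k\|+\sigma aD^2\le\varepsilon^2\qquad\text{for all }k.$$

This step passes every line search, because (2.6) gives

$$-\langle F(x_k+ad_k),d_k\rangle\ \ge\ \varepsilon^2-D\,\|F(x_k+ad_k)-F_k\|\ \ge\ \sigma a\|d_k\|^2. \tag{3.2}$$

Hence $\alpha_k\ge a$, and so $\delta_k\ge\sigma a^2\varepsilon^2/M$ for all $k$. By (3.1), the nonnegative quantity $\|x_k-p\|^2$ then decreases by at least a fixed positive amount at every iteration, which is impossible. $\blacksquare$

Since $(A_3)$ implies continuity, Theorem 3.2 contains [1, Theorem 3.5] for all admissible parameters and starting points.

**Remark 3.3.** The shortest earlier route to the theorem that we know combines the direction bound of [1] with the argument of [6]. It compares with the proof above as follows.

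| Task | Route through [1] and [6] | Present proof |
|---|---|---|
| Distance to a solution | Inequality (3.1) | The same |
| Bounding $d_k$ | Bound $x_k-x_{k-1}$ by $d_{k-1}$, then estimate $t_{k-1}$, $y_{k-1}$, $w_{k-1}$ and $d_k$, using $(A_3)$ | Identity (2.8) and $\lVert d_{k-1}\rVert\ge\varepsilon$ |
| Reaching a contradiction | Prove $\alpha_k\lVert d_k\rVert\to0$ and $\alpha_k\to0$, extract convergent subsequences, and take limits in the descent condition and in the rejected trial | Inequality (3.2) for one fixed step |

The proof in [1] itself also uses a separate lower bound for $\alpha_k$ and a separate boundedness argument for $\{z_k\}$. Neither is needed as a separate step here.

**Remark 3.4.** Estimate (3.17) of [1] uses $\|x_k-x_{k-1}\|\le\alpha_{k-1}\|d_{k-1}\|$. This can fail for $\mu>1$: when $\Omega=\mathbb R$, Step 4 gives $x_k-x_{k-1}=\mu\alpha_{k-1}d_{k-1}$. Inserting a factor $\mu$ repairs the estimate. The proof of Theorem 3.2 uses no estimate of this kind.

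## 4. Some applications and examples

The results of this section are not needed for Theorem 3.2. They follow by standard arguments; compare [6, Section 4].

### 4.1. Convergence of the iterates and an iteration bound

**Corollary 4.1.** *Let $F$ be continuous and let $(A_1)$ and $(A_2)$ hold. Every infinite sequence $\{x_k\}$ generated by Algorithm 2.3 converges to a solution of (1.1). In particular, $\|F(x_k)\|\to0$.*

*Proof.* The iterates are bounded and lie in the closed set $\Omega$. By Theorem 3.2, some subsequence converges to a point $x^*\in\Omega$ with $F(x^*)=0$. By (3.1) with $p=x^*$, the sequence $\|x_k-x^*\|$ is nonincreasing, so it tends to zero. $\blacksquare$

**Proposition 4.2.** *Let $(A_1)$–$(A_3)$ hold, let $p\in\Omega'$, and put*

$$C=1+2\mu\beta(L+r),\qquad a_*=\min\left\{\beta,\frac{\rho}{(L+\sigma)C^2}\right\},\qquad c=\frac{\sigma a_*^2}{1+L\beta}.$$

*If Algorithm 2.3 completes $N$ iterations, then*

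$$\sum_{k=0}^{N-1}\|F_k\|^2\le K:=\frac{\|x_0-p\|^2}{\mu(2-\mu)c^2}.$$

*In particular, for $\mathrm{Tol}>0$ it stops after at most $K/\mathrm{Tol}^2$ iterations.*

*Proof.* Since $x_k\in\Omega$, Lemma 2.2 and the Cauchy–Schwarz inequality give

$$\|x_{k+1}-x_k\|\le\mu\delta_k\le\mu\|x_k-z_k\|\le\mu\beta\|d_k\|.$$

Hence $\|y_k\|\le\mu\beta(L+r)\|d_k\|$, and (2.7) yields $\|d_k\|\le C\|F_k\|$. For $0<a\le1/((L+\sigma)C^2)$ we then have

$$-\langle F(x_k+ad_k),d_k\rangle\ge(C^{-2}-La)\|d_k\|^2\ge\sigma a\|d_k\|^2,$$

so $\alpha_k\ge a_*$. Also

$$\|F(z_k)\|\le\|F_k\|+L\beta\|d_k\|\le(1+L\beta)\|d_k\|.$$

Thus $\delta_k\ge c\|d_k\|\ge c\|F_k\|$, and summing (3.1) proves the bound. The last assertion follows because $\|F_k\|>\mathrm{Tol}$ in every completed iteration. $\blacksquare$

### 4.2. Examples without Lipschitz continuity

Let $\Omega=\mathbb R^n_+$, and let $u_1,\dots,u_n$ be the coordinates of $u\in\mathbb R^n$. Consider

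$$F(u)=(e^{u_1}-1,\dots,e^{u_n}-1)\qquad\text{and}\qquad F(u)=(\sqrt[3]{u_1},\dots,\sqrt[3]{u_n}).$$

Both mappings are continuous and monotone, and both vanish only at the origin. The first, which is the mapping of Problem 5 in [1], does not satisfy $(A_3)$. The second is not Lipschitz continuous on any neighbourhood of the solution. In both cases, MSCG with $\mathrm{Tol}=0$ reaches or converges to the origin from every $x_0\in\Omega$, by Theorem 3.2 and Corollary 4.1.

## 5. Conclusions

The global convergence of MSCG follows from the direction identity (2.8), the distance inequality (3.1), and one trial step that passes every line search. The proof applies to every continuous monotone mapping on $\mathbb R^n$ with a zero in $\Omega$, and it also yields convergence of the whole sequence of iterates. If the mapping is in addition Lipschitz continuous, the method stops within $O(\mathrm{Tol}^{-2})$ iterations for $\mathrm{Tol}>0$.
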